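# On the Database Equivalences of LP<sup>MLN</sup> Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** LP<sup>MLN</sup> attaches weights to the rules of Answer Set Programming (ASP). A program with variables is usually written once and run on many databases, so a rewriting is correct if it preserves the results on every database. For unweighted rules this property is undecidable, already in Datalog. In this paper, we show that it is decidable for a large class of function-free LP<sup>MLN</sup> programs. Firstly, we define the semi-, w- and p-database equivalences. They compare stable models, weight degrees, and probability degrees under arbitrary evidence, with no predicate hidden. Secondly, we prove that for any two programs with the same stable models, weights need to be compared only on parts of stable models of bounded size. Thirdly, we prove that all three equivalences are decidable for negation-guarded programs with rational or hard weights. This class restricts default negation and disjunction, but not joins, recursion or constraints. Without disjunction, the three problems are 2EXPTIME-complete. Finally, we show that undecidability returns with unguarded negation, with unguarded disjunction, and when the probabilities of programs with hard rules are compared without evidence.

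## 1 Introduction

LP<sup>MLN</sup> [10] is a language of weighted rules under the stable model semantics. A stable model may violate any rule, but each of its facts must be justified by the rules that it satisfies. For example, the rules
$$w_1:\ t(X,Y)\leftarrow e(X,Y).\qquad w_2:\ t(X,Y)\leftarrow t(X,Z),\,t(Z,Y).$$
describe an uncertain transitive relation $t$. For each database of $e$-facts, they define a probability distribution on sets of $t$-facts.

Recent work on rewriting such programs is based on strong equivalence. Wang, Shen, Zhang and Zhang [14] introduced the semi-strong, w-strong and p-strong equivalences and characterized them by SE-models. Lee and Luo [9] obtained related characterizations. Later papers studied uniform equivalence [15] and syntactic conditions [16]. All these results concern ground programs. Moreover, strong equivalence rejects rewritings that rely on invariants of the program, since a context can break such invariants.

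The author of an encoding needs to know whether two programs *with variables* agree on *all databases*. In ASP, this question has no algorithmic answer. It is undecidable for Datalog [13], and uniform equivalence of non-ground programs is undecidable too [6]. One might expect weights to make matters worse, because they add identities between numbers of rule instances. We show that the question is decidable in LP<sup>MLN</sup>, for a class of programs that includes all weighted Datalog programs.

The paper makes four contributions, all for function-free programs in which every predicate is visible.

Firstly, we characterize the equivalences for arbitrary programs (Theorem 1). Suppose two programs have the same stable models and at most $k$ variables per rule. Then it is necessary and sufficient to compare their weights on substructures of stable models with at most $k$ elements besides the constants. These substructures are usually not stable models themselves.

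Secondly, we prove that the three equivalences are decidable for *negation-guarded* programs with rational or hard weights (Theorem 2). For a rule with one head atom, the condition says only that the variables of each default-negated atom occur together in the head or in a positive body atom. Negation need not be stratified, and constraints are unrestricted. Disjunction is allowed under a similar condition.

Thirdly, we prove that the three problems are 2EXPTIME-complete for negation-guarded programs without disjunction (Theorem 3), and that three natural relaxations are undecidable (Theorem 4).

Finally, we apply the results to simplifying negation-guarded programs. In particular, one can compute all the weights that make two given sets of rules equivalent.

## 2 Preliminaries

In this section, we review LP<sup>MLN</sup> over databases and state the published results that we use.

### 2.1 Programs and Databases

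Predicates are divided into *extensional* and *intensional* ones, and may be nullary. A term is a variable or a constant. An atom is an expression $p(\bar t)$ or an equality $t=t'$. A rule $r$ has the form
$$h(r)\leftarrow b^+(r),\ not\ b^-(r),$$
where $h(r)$ is a set of intensional atoms, read as a disjunction, and $b^+(r)$ and $b^-(r)$ are sets of atoms. The rule is *normal* if $|h(r)|\le 1$, and it is a *constraint* if $h(r)=\emptyset$. A program is a finite multiset of weighted rules $w:r$. The weight $w$ is a real number or the symbol $\alpha$, which marks a *hard* rule. In decision problems, real weights are rationals written in binary.

A *database* $D$ consists of a finite nonempty domain that contains the constants, and a set of extensional facts. An *interpretation* $A$ over $D$ adds a set $Y$ of intensional facts. A classically negated predicate is treated as one more predicate, and databases and interpretations may not contain contrary facts. Elements that are not constants are called *unnamed*. For a set $S$ of unnamed elements, $A[S]$ is the substructure induced by $S$ and the constants. Its domain may be empty, and it keeps the nullary facts of $A$.

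An *instance* of $r$ is given by an assignment of elements to its variables. Extensional atoms and equalities are always evaluated in $D$. For $X\subseteq Y$, the pair $(X,Y)$ is an *SE-model* of a program $M$ if $X$ satisfies the Gelfond–Lifschitz reduct, w.r.t. $A$, of the instances that $A$ satisfies [14]. The interpretation $A$ is a *stable model* if there is no SE-model $(X,Y)$ with $X\neq Y$.

Let $n_r(A)$ be the number of instances of $r$ that $A$ satisfies, and put
$$\ell_M(A)=\sum_{w:r\in M}w\cdot n_r(A),\qquad W(M,A)=\exp \ell_M(A).$$
Here $\alpha$ is kept as a symbol, so $\ell_M(A)$ lies in the vector space $\mathbb R\oplus\mathbb R\alpha$. These expressions make sense for every finite structure. The probability degree of a stable model $A$ over $D$ is
$$P(M,A)=\lim_{\alpha\to\infty}\frac{W(M,A)}{\sum_{A'}W(M,A')},$$
where $A'$ ranges over the stable models over $D$.

### 2.2 Guarded Negation and Datalog

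Formulas of the logic GNFO are built from atoms by $\wedge$, $\vee$, $\exists$ and two forms of negation:

- $\neg\varphi$, where $\varphi$ is a sentence;
- $G\wedge\neg\varphi$, where the *guard* $G$ is a non-equality atom that contains all free variables of $\varphi$.

We do not repeat a guard that is already a conjunct. The logic GNFP also has least fixpoints $\mu Z(\bar y).\,G(\bar y)\wedge\varphi$. Here the free variables of $\varphi$ are among $\bar y$, and $Z$ occurs only positively and never as a guard. The original definitions [2] are slightly more liberal.

**Fact 1** ([2]). *Every satisfiable GNFO sentence has a finite model. Satisfiability of GNFP sentences in finite structures is decidable in 2EXPTIME.*

Constants and nullary predicates are harmless in Fact 1. Replace the constants by a nonempty list $\bar z$ of variables, append $\bar z$ to every predicate and fixpoint variable, guard negated sentences by a new atom $K(\bar z)$, and form $\exists\bar z\,(K(\bar z)\wedge\cdots)$.

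**Fact 2** ([3, 4]). *Given equality-free GNFO sentences $\varphi_1,\varphi_2$ and a finite set $\tau$ of predicates, it is decidable whether some finite set of $\tau$-facts is contained in a model of $\varphi_1$ but in no model of $\varphi_2$.*

Indeed, Bienvenu, ten Cate, Lutz and Wolter [4] translate each such sentence into a sentence of the logic GMSNP that defines the finite sets of facts contained in its models. Barsukov, Pinsker and Rydval [3] prove that containment of GMSNP sentences is decidable. Fact 2 extends to distinct constants and nullary predicates. Expand $\exists x\,\psi$ into $\exists x\,\psi\vee\bigvee_c\psi[x:=c]$, read each atom with constants as an atom of a new predicate on its remaining positions, and replace each nullary predicate $P$ by $\exists x\,P(x)$.

**Fact 3.** *Let $\Pi$ be a Datalog program with a nullary goal $g$.*

1. *It is 2EXPTIME-hard to decide whether every database on which $\Pi$ derives $g$ satisfies one of given Boolean conjunctive queries $q_1,\dots,q_m$* [5].
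2. *It is undecidable whether a second Datalog program $\Pi_2$ derives its nullary goal $g_2$ on every such database* [13].

## 3 Database Equivalences for LP<sup>MLN</sup>

In this section, we define three notions of equivalence and then characterize them. No restriction is placed on the programs.

### 3.1 Notions of Database Equivalences

*Evidence* over a database is a finite multiset of weighted ground constraints over its domain. Constraints do not change stable models [14], so evidence affects only their degrees.

**Definition 1.** Let $L$ and $M$ be programs over the same signature.

- They are *semi-database equivalent*, written $L\equiv_{d,s}M$, if they have the same stable models over every database.
- They are *w-database equivalent*, written $L\equiv_{d,w}M$, if $L\equiv_{d,s}M$ and $W(L,A)=W(M,A)$ for every stable model $A$.
- They are *p-database equivalent*, written $L\equiv_{d,p}M$, if $L\equiv_{d,s}M$ and $P(L\cup N,A)=P(M\cup N,A)$ for every database, all evidence $N$ over it, and every stable model $A$ over it.

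**Example 1.** Let $L$ consist of the rules
$$\begin{aligned}
w_1&:\ t(X,Y)\leftarrow e(X,Y),\ not\ d(X).\\
w_2&:\ d(X)\leftarrow e(X,Y),\ not\ t(X,Y).\\
w_3&:\ t(X,Y)\leftarrow t(X,Z),\ t(Z,Y),\ not\ d(Z).
\end{aligned}$$
Let $M$ be obtained by deleting $not\ d(Z)$. By induction on derivations, no stable model of either program contains both $t(a,b)$ and $d(a)$. Hence $L\equiv_{d,w}M$. The groundings are not even semi-strongly equivalent. For $X=\{t(a,b),t(b,c),d(b)\}$ and no $e$-facts, $(X,X\cup\{t(a,c)\})$ is an SE-model of $L$ only.

The next lemma removes the evidence from Definition 1. Its proof adapts the flattening argument of [14].

**Lemma 1.** *Suppose $L\equiv_{d,s}M$. Then $L\equiv_{d,p}M$ iff, for every database $D$, the difference $\ell_L-\ell_M$ is constant on the stable models over $D$. If the programs have no hard rules, it suffices to take $N=\emptyset$ in Definition 1.*

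*Proof.* A constant difference cancels in the quotient that defines $P$, for every $N$ and every value of $\alpha$.

Conversely, let $A$ and $A'$ be stable models over $D$. For each stable model $E$ over $D$, there is a ground constraint that only $E$ violates. Let $m_E$ be the number of hard instances of $L$ that $E$ satisfies. Let $N$ contain $m_E$ hard copies of this constraint if $E\in\{A,A'\}$, and $m_E+1$ copies otherwise.

Then $A$ and $A'$ both have positive probability under $L\cup N$, and hence under $M\cup N$. So for each of the two extended programs, the coefficients of $\alpha$ at $A$ and $A'$ agree. The difference of the real parts is the logarithm of the ratio of the two probabilities, which is the same for both programs. Cancelling $\ell_N$ gives
$$\ell_L(A)-\ell_L(A')=\ell_M(A)-\ell_M(A').$$
Without hard rules, all stable models have positive probability, and the same argument works with $N=\emptyset$. ∎

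### 3.2 Characterizations of Database Equivalences

#### 3.2.1 Characterizing Semi-Database Equivalence

We describe SE-models with primed copies of the intensional predicates, as in [9, 12]. Unprimed predicates represent $Y$ and primed ones represent $X$. For extensional atoms and equalities, put $b'=b$. For a rule $r$ and a *nonempty* set $H\subseteq h(r)$, let
$$\chi_{r,H}\;=\;\bigwedge_{b\in b^+(r)}b'\ \wedge\ \bigwedge_{h\in H}(h\wedge\neg h')\ \wedge\bigwedge_{a\in b^-(r)\cup(h(r)\setminus H)}\neg a .\tag{1}$$
The sentence $\mathrm{SE}_M$ is the conjunction of all sentences $\neg\exists\bar x\,\chi_{r,H}$ for rules $r$ of $M$, and all sentences $\neg\exists\bar x\,(p'(\bar x)\wedge\neg p(\bar x))$ for intensional $p$. An intensional fact $p(\bar a)$ of $A$ is *forced* if every expansion of $A$ that satisfies $\mathrm{SE}_M$ contains $p'(\bar a)$.

**Proposition 1.** *Let $A$ be an interpretation with intensional facts $Y$.*

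1. *$A$ is a stable model of $M$ iff every fact in $Y$ is forced.*
2. *If $M$ is normal, this holds iff $Y$ can be ordered so that each fact is the head of an instance whose body is true in $A$ and whose positive intensional body facts come earlier.*

*Proof.* A set $X\subseteq Y$ violates the reduct of an instance iff the positive body holds in $X$, no atom of the negative body holds in $A$, and no head atom is in $X$. The body then holds in $A$, so $A$ satisfies the instance iff the set $H$ of head atoms true in $A$ is nonempty. These conditions together are (1). Thus $\mathrm{SE}_M$ defines the SE-models, which proves the first claim.

For normal $M$, the sentence says that $X\subseteq Y$ is closed under the implications $b^+(r)\Rightarrow h$ of those instances whose head is in $Y$ and whose negative body contains no atom true in $A$. The least closed set is $Y$ iff the stated order exists. ∎

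Thus $L\equiv_{d,s}M$ iff $\mathrm{SE}_L$ and $\mathrm{SE}_M$ force all intensional facts in the same interpretations.

#### 3.2.2 Characterizing W- and P-Database Equivalences

A *counting expression of width $k$* is a function
$$f(A)=\sum_i c_i\cdot|\{\bar a : A\models\theta_i(\bar a)\}|,$$
where the sum is finite, $c_i\in\mathbb R\oplus\mathbb R\alpha$, and each $\theta_i$ is quantifier-free with at most $k$ variables. A *$k$-window* of $A$ is a structure $A[S]$ with $|S|\le k$.

A window of a stable model need not be stable, since the derivations of its facts may leave the window. Nevertheless, windows satisfy all counting identities that stable models satisfy.

**Lemma 2.** *Let $M$ be a program and $f$ a counting expression of width $k$. Then $f$ vanishes on all stable models of $M$, over all databases, iff it vanishes on all their $k$-windows.*

*Proof.* For the if direction, let $A$ be a stable model. Let $u(S)$ be the contribution to $f(A)$ of the assignments whose set of unnamed values is exactly $S$. Then
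$$f(A[S])=\sum_{S'\subseteq S}u(S').$$
By induction on $|S|$, we have $u(S)=0$ for $|S|\le k$. For larger $S$ there are no such assignments. Hence $f(A)=0$.

For the only-if direction, let $A$ be a stable model with unnamed elements $a_1,\dots,a_m$. For $\mathbf n\in\mathbb N^m$, form $A^{\mathbf n}$ by replacing each $a_i$ with $n_i$ clones. Call a tuple *coherent* if it does not contain two different clones of one element. A fact holds in $A^{\mathbf n}$ iff its tuple is coherent and its projection holds in $A$.

If all $n_i\ge 1$, then $A^{\mathbf n}$ is a stable model over its own extensional part. To see this, take one of its intensional facts. Since the tuple is coherent, we can choose one clone of each element so that the fact lies in the chosen set. This set, with the constants, induces a copy of $A$. The sentence $\mathrm{SE}_M$ is universal, so every expansion of $A^{\mathbf n}$ that satisfies it restricts to such an expansion of the copy. The fact is therefore forced.

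Next, $f(A^{\mathbf n})$ is a polynomial in $\mathbf n$ on all of $\mathbb N^m$. Indeed, classify assignments by their projection to $A$ and by which variables receive equal values. The truth of $\theta_i$ depends only on the class. A class that uses $e_j$ different clones of $a_j$ has $\prod_j n_j(n_j-1)\cdots(n_j-e_j+1)$ members.

This polynomial vanishes at all positive integer vectors, so it is zero. Its value at the characteristic vector of $S$ is $f(A[S])$. ∎

**Theorem 1.** *Let $L$ and $M$ be programs whose rules have at most $k$ variables.*

1. *$L\equiv_{d,w}M$ iff $L\equiv_{d,s}M$ and $W(L,C)=W(M,C)$ for every $k$-window $C$ of a stable model.*
2. *$L\equiv_{d,p}M$ iff $L\equiv_{d,s}M$ and, for all stable models $A,A'$ over a common database and all sets $S$ of at most $k$ unnamed elements,*
$$\frac{W(L,A[S])}{W(M,A[S])}=\frac{W(L,A'[S])}{W(M,A'[S])}.$$

*Proof.* For the first claim, apply Lemma 2 to $L$ and $f_w=\ell_L-\ell_M$.

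For the second claim, let $\dagger$ rename all intensional predicates to new ones. By Proposition 1, the stable models of $L\cup L^\dagger$ are the pairs of stable models of $L$ over a common database. The condition of Lemma 1 says that
$$f_p=(\ell_L-\ell_M)-(\ell_{L^\dagger}-\ell_{M^\dagger})$$
vanishes on them. Apply Lemma 2 to $L\cup L^\dagger$ and $f_p$. ∎

## 4 Deciding Database Equivalences

In this section, we first prove decidability for negation-guarded programs. Then we determine the complexity for normal programs. Finally, we show where decidability ends.

**Definition 2.** A rule $r$ is *negation-guarded* if, for every $h\in h(r)$ and every $a\in h(r)\cup b^-(r)$, the variables of $a$ all occur in $h$ or all occur in one non-equality atom of $b^+(r)$. A program is negation-guarded if all its rules are.

Datalog rules, constraints and ground rules are always negation-guarded. So are the rules of Example 1 and the rule $in(X,Y)\vee out(X,Y)\leftarrow e(X,Y)$.

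A *guarded conjunction* is a conjunction of atoms and negated atoms in which the variables of each negated atom, if it has any, occur together in a positive non-equality atom. A *denial* is a sentence $\neg\exists\bar x\,\chi$, where $\chi$ is a guarded conjunction. Denials belong to GNFO. Ground atoms and their negations can be written as denials.

**Proposition 2.** *If $M$ is negation-guarded, then $\mathrm{SE}_M$ is a conjunction of denials.*

*Proof.* In (1), each $\neg h'$ is guarded by $h$. Fix any $h\in H$. By Definition 2, each $\neg a$ is guarded by $h$ or by some $b'$. Finally, $\neg p(\bar x)$ is guarded by $p'(\bar x)$. ∎

This is where LP<sup>MLN</sup> differs from ASP. An SE-model in ASP must also have $Y\models M$. For transitivity, this forbids $t(x,z)\wedge t(z,y)\wedge\neg t(x,y)$, which is not guarded. In LP<sup>MLN</sup> there is no such requirement. A normal rule matters for stability only when its head is already in $Y$, and that fact serves as a guard.

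### 4.1 Negation-Guarded Programs

We begin with a lemma on structures without constants and formulas without equality. A structure is *plain* if no fact has a repeated argument. An *anchor* is the empty tuple or the argument list of a fact.

Fix a number $k$. The *type* of an anchor $(a_1,\dots,a_j)$ consists of $j$ and the formulas $\exists\bar y\,\chi(x_1,\dots,x_j,\bar y)$ that the anchor satisfies, where $\chi$ is a guarded conjunction and $\bar y$ lists at most $k$ of its variables. There are finitely many types. We write $t(\bar x)$ for the formula that asserts the members of a type $t$ and denies the other such formulas.

**Lemma 3.** *Let $A$ and $B$ be plain structures with anchors $\bar a$ and $\bar b$ of the same type. Form $C$ from their disjoint union by identifying $\bar a$ with $\bar b$. Then $C$ is plain, and $A$ and $B$ are induced substructures of $C$. Every anchor of $C$ is an anchor of $A$ or of $B$, and has the same type in $C$ as there.*

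*Proof.* A type determines the facts on the anchor, including the nullary facts. This gives all claims except the preservation of types.

By symmetry, consider an anchor of $A$. A formula $\exists\bar y\,\chi$ that it satisfies in $A$ remains true in $C$. Conversely, take a satisfying assignment in $C$. Group each negated atom that has variables with a positive atom that guards it. Let $\chi_B$ consist of the groups in which some variable is mapped outside $A$. The rest of $\chi$ already holds in $A$.

The positive atom of each group in $\chi_B$ is mapped to a fact of $B$, so $\chi_B$ holds in $B$. Each of its variables is mapped either to an entry of $\bar b$ or outside $A$. Variables of the second kind belong to $\bar y$ and occur only in $\chi_B$. Quantify them, and replace the variables mapped to $b_i$ by $x_i$. The resulting formula is in the type of $\bar b$, so $\bar a$ satisfies it in $A$. We can therefore reassign the variables of the second kind inside $A$, and $\chi$ holds in $A$. ∎

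The next lemma is the main step. The denials in it may mention further constants and further predicates, which count as extensional.

**Lemma 4.** *Given a negation-guarded program $M$ and a finite set $\Theta$ of denials, it is decidable whether some stable model of $M$, over some database, satisfies $\Theta$.*

*Proof.* Add to $\Theta$ the denials that exclude contrary facts. Write $\mathrm{SE}$ for $\mathrm{SE}_M$, with primed predicates that do not occur in $\Theta$. We look for a finite model of $\Theta$ in which every intensional fact is forced. The finitely many structures without unnamed elements are checked directly.

*Step 1: removing constants and equality.* Let $R$ be a predicate, and let $\pi$ be an argument list made of constants and variables $x_1,\dots,x_j$, numbered by first occurrence. Introduce a $j$-ary predicate $R_\pi$. Describe a structure $A$ by the plain structure on its unnamed elements in which $R_\pi(\bar a)$ holds iff the entries of $\bar a$ are distinct and $R(\pi[\bar a])$ holds in $A$. Every plain structure of the new signature arises in this way.

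A *variant* of a guarded conjunction $\chi$ is obtained as follows. Substitute variables or constants for its variables. Evaluate an equality as true iff its two sides are the same term, and discard the variant if a conjunct becomes false. Rewrite the other atoms with the predicates $R_\pi$. Variants are again guarded conjunctions.

Then $\chi$ is satisfiable in $A$ iff some variant is satisfiable in the plain structure. In one direction, use the substitution that records the constants and the equal values in a satisfying assignment. In the other direction, an assignment that satisfies a variant is injective on the variables of each positive atom. By guardedness, it is injective on the variables of each negated atom, including the negated equalities. So every conjunct keeps its meaning.

Replace each denial of $\Theta$ and $\mathrm{SE}$ by the denials of its variants, and add to $\Theta$ the denials that express plainness. Expansions that satisfy $\mathrm{SE}$ are also plain, since primed relations are contained in unprimed ones. From now on there are no constants and no equalities. Let $\sigma$ be the set of unprimed predicates. Types are taken over $\sigma$, with $k$ the largest number of variables in a denial of $\Theta$.

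*Step 2: making forcing monotone.* For each $R\in\sigma$, add a predicate $\hat R$, and call the enlarged set $\tau$. For a $\sigma$-structure $A$, let $A^+$ interpret $\hat R$ as the complement of $R$. Obtain $\mathrm{SE}^+$ from $\mathrm{SE}$ by replacing each negated $\sigma$-atom $\neg R(\bar x)$ with $\hat R(\bar x)$. Let $\Theta^+$ be $\Theta$ together with all denials $\neg\exists\bar x\,(R(\bar x)\wedge\hat R(\bar x))$.

A set $I$ of $\tau$-facts *entails* $p'(\bar a)$ if every model of $\mathrm{SE}^+$ that contains $I$ also contains $p'(\bar a)$. We need two properties.

**(a)** A fact $p(\bar a)$ is forced in $A$ iff $A^+$ entails $p'(\bar a)$.

An expansion of $A$ that satisfies $\mathrm{SE}$ gives a model of $\mathrm{SE}^+$ that contains $A^+$. Conversely, take such a model, restrict it to the domain of $A$, and delete the $\tau$-facts outside $A^+$. The denials remain true, because $\tau$-atoms occur only positively in their conjunctions. The result gives an expansion of $A$ that satisfies $\mathrm{SE}$.

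**(b)** Suppose $I$ entails $p'(\bar a)$, and a homomorphism maps $I$ into a model $C$ of $\Theta^+$ and $\bar a$ to $\bar c$. Then $p(\bar c)$ is forced in the $\sigma$-part $C_\sigma$ of $C$.

The homomorphism also maps $I$ into $(C_\sigma)^+$. Any model of $\mathrm{SE}^+$ that contains $(C_\sigma)^+$ pulls back to a model that contains $I$, since $\mathrm{SE}^+$ is universal and equality-free. So $(C_\sigma)^+$ entails $p'(\bar c)$, and (a) applies.

For finite $I$ with a distinguished tuple $\bar a$, let $q_I(\bar x)$ be the conjunctive query which says that some homomorphism from $I$ maps $\bar a$ to $\bar x$.

*Step 3: witnesses.* For a set $T$ of types, a *$T$-structure* is a finite model of $\Theta$ whose anchors all have types in $T$. Let $\psi_T$ state $\Theta^+$ and this condition on anchors. It is an equality-free GNFO sentence, because the fact that defines an anchor guards the negations in $t(\bar x)$. By Fact 1, it is decidable whether a $T$-structure exists.

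A *demand* of $T$ is a pair $(t,p)$, where $t\in T$ has length $j$, the predicate $p$ is intensional, and $p(x_1,\dots,x_j)\in t$. A *witness* for it is a $T$-structure $B$ with a forced fact $p(\bar b)$ such that $\bar b$ has type $t$.

Regard $\bar b$ as a list of new constants. We claim that a witness exists iff some finite set $I$ of $\tau$-facts is contained in a model of $\psi_T\wedge t(\bar b)$ but in no model of $\mathrm{SE}^+\wedge\neg p'(\bar b)$. Given a witness, take $I=B^+$ and use (a). Given $I$, the GNFO sentence
$$\psi_T\wedge\exists\bar x\,(t(\bar x)\wedge q_I(\bar x))$$
is satisfiable. It has a finite model by Fact 1, and the $\sigma$-part of that model is a witness by (b). By Fact 2, the existence of a witness is therefore decidable.

*Step 4: combining witnesses.* Call $T$ *good* if a $T$-structure exists and every demand of $T$ has a witness. There are finitely many sets $T$, and goodness is decidable. It remains to prove that the structure we seek exists iff some $T$ is good.

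If the structure exists, let $T$ be the set of types of its anchors. The structure itself is a witness for every demand.

Conversely, let $T$ be good. Fix one witness for each demand, and fix a $T$-structure $A_0$. Obtain $A_{i+1}$ from $A_i$ by treating the intensional facts $p(\bar a)$ of $A_i$ one after another. For each of them, glue a fresh copy of the corresponding witness along $\bar a$. By Lemma 3, all types are preserved. In particular the type of the empty anchor is preserved, so $\Theta$ remains true. Hence every $A_i$ is a $T$-structure.

The union $A_\infty$ of this chain satisfies $\Theta$. Each of its intensional facts is the distinguished fact of an induced copy of a fixed witness. Thus $A_\infty^+$ satisfies the GNFO sentence
$$\Theta^+\wedge\bigwedge_p\neg\exists\bar x\,\Big(p(\bar x)\wedge\neg\bigvee_{B}q_{B^+}(\bar x)\Big),$$
where $p$ ranges over the intensional predicates and $B$ over the finitely many witnesses fixed for $p$. By Fact 1, this sentence has a finite model. Its $\sigma$-part satisfies $\Theta$, and all its intensional facts are forced by (b). ∎

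**Theorem 2.** *The semi-, w- and p-database equivalences are decidable for negation-guarded programs with rational or hard weights.*

*Proof.* By Proposition 1, some stable model of $L$ is not stable for $M$ iff, for some intensional ground atom $a$, a stable model of $L$ satisfies $\mathrm{SE}_M\wedge a\wedge\neg a'$. Here the primed predicates count as extensional, and $a$ may contain new constants. Up to renaming, there are finitely many choices of $a$. By Proposition 2 and Lemma 4, each choice can be tested. Exchanging $L$ and $M$, we decide $L\equiv_{d,s}M$.

Up to isomorphism, there are finitely many structures with at most $k$ unnamed elements. To test whether one of them is a window of a stable model, name its elements by new constants. Then apply Lemma 4 to the set of all ground atoms and negated ground atoms that it satisfies. In this way we compute the $k$-windows for $L$ and for $L\cup L^\dagger$. Theorem 1 reduces the other two equivalences to finitely many comparisons of weights. ∎

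### 4.2 Normal Programs

**Theorem 3.** *For normal negation-guarded programs with rational or hard weights, each of the three equivalences is 2EXPTIME-complete. Hardness holds even without negation and with all weights equal to $1$.*

*Proof.* We first prove the upper bound. We need spare constants: $0$, $1$, and a constant $c_p$ for each intensional predicate $p$ of $L$, $M$ and their renamed copies. Databases too small to accommodate them have polynomially many elements, and hence exponentially many possible facts. Using Lemma 1, we check these databases exhaustively in doubly exponential time. Every other database is isomorphic to one that contains the spare constants, so we add them to the signature.

*Stable models.* For an intensional atom $a=p(\bar t)$, let $\langle a\rangle=(c_p,\bar t,0,\dots,0)$, padded to a common length. Let $F$ be a new predicate of this arity. The GNFO sentence $\mathrm{Base}$ says that the constants are distinct, that there are no contrary facts, and that $p(\bar x)$ implies $F\langle p(\bar x)\rangle$ for each intensional $p$. Put
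$$\mathrm{Der}_M=\mu Z(\bar y).\ F(\bar y)\wedge\bigvee_{r}\exists\bar x\,\Big(\bar y=\langle h\rangle\wedge h\wedge\bigwedge_{b\in b^+(r)}b^Z\wedge\bigwedge_{b\in b^-(r)}\neg b\Big).$$
Here $r$ ranges over the rules of $M$ that have a head $h$. The formula $b^Z$ is $b\wedge Z\langle b\rangle$ if $b$ is intensional, and $b$ otherwise. By Definition 2,
$$\mathrm{St}_M=\bigwedge_p\neg\exists\bar x\,\big(p(\bar x)\wedge\neg\mathrm{Der}_M\langle p(\bar x)\rangle\big)$$
is a GNFP sentence of polynomial size. By Proposition 1(2), it holds in a finite model of $\mathrm{Base}$ iff the underlying interpretation is stable for $M$.

So $L\equiv_{d,s}M$ iff neither $\mathrm{Base}\wedge\mathrm{St}_L\wedge\neg\mathrm{St}_M$ nor $\mathrm{Base}\wedge\mathrm{St}_M\wedge\neg\mathrm{St}_L$ has a finite model. Fact 1 decides this in 2EXPTIME.

*Weights.* By the proof of Theorem 1, we must test whether a counting expression $f$ is nonzero on some $k$-window of a stable model of a program $Q$. The pair $(Q,f)$ is $(L,f_w)$ or $(L\cup L^\dagger,f_p)$. Treating the real part and the $\alpha$-part separately and clearing denominators, we may assume that the coefficients $c_i$ are integers. A window can have exponentially many facts, so we describe the test succinctly.

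Take $k$ further constants whose values are unrestricted, and let $\Delta$ be the set of values of all constants. As these values vary, $\Delta$ ranges over the domains of all $k$-windows. Write numbers in binary with the constants $0$ and $1$. Let $U^+$ be the set of tuples $(i,j,\bar a)$ such that $c_i>0$, $0\le j<c_i$, and $\bar a$ is a tuple over $\Delta$ that satisfies $\theta_i$, padded with zeros to length $k$. Define $U^-$ in the same way from the negative coefficients, using $|c_i|$. Both sets have quantifier-free definitions of polynomial size. The value of $f$ on the window is $|U^+|-|U^-|$.

This value is nonzero iff some relation $J$ is a non-surjective injection from one of the two sets into the other. With a new predicate for $J$, that condition is a first-order sentence $\beta$ of polynomial size whose quantifiers range over $\Delta$.

To put $\beta$ into GNFO, write it with $\wedge$, $\vee$, $\neg$ and quantifiers of the form $\exists y\,((\bigvee_c y=c)\wedge\cdots)$. Suppose it has $v$ variables. Take a new $v$-ary predicate $G$ with the axioms
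$$G(0,\dots,0)\qquad\text{and}\qquad\neg\exists\bar y\,\big(G(\bar y)\wedge\neg G(\bar y[y_j:=c])\big)$$
for all $j\le v$ and all constants $c$. These axioms imply $\Delta^v\subseteq G$, and they hold when $G=\Delta^v$. Hence every negation in $\beta$ can be guarded by a $G$-atom without changing its meaning. Apply Fact 1 to the conjunction of $\mathrm{Base}$, $\mathrm{St}_Q$, these axioms and the guarded form of $\beta$.

*Hardness.* Take $\Pi,g,q_1,\dots,q_m$ as in Fact 3(1), and a new nullary intensional predicate $s$. With all weights equal to $1$, put
$$\begin{aligned}
M_0&=\Pi\cup\{s\leftarrow q_1.\ \ \dots\ \ s\leftarrow q_m.\},\\
L&=M_0\cup\{s\leftarrow g.\quad \leftarrow g,s.\},\\
M&=M_0\cup\{s\leftarrow s.\quad \leftarrow g.\}.
\end{aligned}\tag{2}$$
In each added pair, exactly one rule is satisfied if $g$ holds, and both are satisfied otherwise. So $\ell_L=\ell_M$ everywhere, and the three equivalences coincide.

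Every stable model of $M$ is stable for $L$. A stable model of $L$ fails to be stable for $M$ exactly when it contains $s$ and $g$ and no $q_j$ holds. If such a model exists over $D$, then $\Pi$ derives $g$ on $D$. Conversely, if $\Pi$ derives $g$ and no $q_j$ holds, the least model of $\Pi$ together with $s$ is such a model. Thus $L$ and $M$ are equivalent iff the containment in Fact 3(1) holds. ∎

### 4.3 Limits of Decidability

**Theorem 4.**

1. *All three equivalences are undecidable for normal programs with unrestricted default negation, even if it is applied only to extensional atoms.*
2. *All three are undecidable for programs with unrestricted disjunction and no negation.*
3. *If only $N=\emptyset$ is allowed in Definition 1, then p-database equivalence is undecidable for normal negation-guarded programs with hard rules.*

*Proof.* Take $\Pi,g,\Pi_2,g_2$ as in Fact 3(2), where the two programs have disjoint intensional predicates.

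For the first claim, declare all predicates of $\Pi_2$ extensional. In (2), replace the rules $s\leftarrow q_j$ by $s\leftarrow g_2$ and by one rule $s\leftarrow B,\ not\ h$ for each rule $h\leftarrow B$ of $\Pi_2$. As before, the programs differ iff on some database $\Pi$ derives $g$ and none of the new bodies holds. The second condition says that the database is a model of $\Pi_2$ in which $g_2$ is false. A database for the original extensional predicates extends to such a model iff $\Pi_2$ does not derive $g_2$ on it.

For the second claim, keep the intensional predicates of $\Pi_2$ intensional, and add the rule $p(\bar X)\leftarrow$ for each of them. Their facts can then be chosen freely and are always forced. Replace each rule $s\leftarrow B,\ not\ h$ by $s\vee h\leftarrow B$. By (1), an instance of this rule forces a fact $s$ exactly when $B$ holds and $h$ does not. The previous argument applies.

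For the third claim, let $L$ consist of $1:s$ and all rules of $\Pi\cup\Pi_2$ with weight $\alpha$. Let $M=L\cup\{1:\ \leftarrow g,\ s,\ not\ g_2\}$. The programs have the same stable models. Those of positive probability are the least model of $\Pi\cup\Pi_2$, with and without $s$. Under $L$, the probability of $s$ is $e/(1+e)$. Under $M$ it is the same, unless the least model contains $g$ but not $g_2$, in which case it is $1/2$. ∎

## 5 Simplifying LP<sup>MLN</sup> Programs over Databases

By Theorem 2, any rewriting of one negation-guarded program into another over the same signature can be verified for all databases. In this section, we show that suitable weights can also be found automatically, and that uncertain input facts can be allowed.

**Corollary 1.** *Let $L$ and $M$ be semi-database equivalent negation-guarded programs, and regard their weights as unknowns. One can compute a finite system of homogeneous linear equations with integer coefficients that a choice of weights satisfies iff $L\equiv_{d,w}M$. The same holds for $\equiv_{d,p}$.*

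*Proof.* Stable models do not depend on weights. Compute the windows as in the proof of Theorem 2. Each window $C$ contributes the equation $f_w(C)=0$, or $f_p(C)=0$ in the second case. ∎

For example, given a negation-guarded program with rational weights and a finite pool of negation-guarded rules, one can find a smallest selection from the pool that is p-database equivalent to the program under some real weights, if such a selection exists. Applying Corollary 1 to two copies of one program without hard rules decides whether its distributions determine its weights. This is the identifiability question for weight learning [11].

**Corollary 2.** *Theorem 2 and the upper bound of Theorem 3 remain true if the programs must also be equivalent after adding arbitrary weighted ground facts over a given set $O$ of intensional predicates.*

*Proof.* For each $p\in O$, add the rule $0:p(\bar X)\leftarrow p^e(\bar X)$ to both programs, where $p^e$ is a new extensional predicate. This rule is normal and negation-guarded. Putting $p^e(\bar a)$ into the database has the same effect on stable models as adding a weighted fact $w:p(\bar a)$. The weights of the added facts contribute equally to both programs, so they leave $\ell_L-\ell_M$ unchanged.

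Therefore equivalence of the new programs implies equivalence of the old ones under all additions. For $\equiv_{d,p}$, this uses Lemma 1. The converse follows by adding facts of weight $0$. ∎

When all predicates are intensional and belong to $O$, Corollary 2 decides the non-ground form of the semi-uniform equivalence of [15] for negation-guarded programs. By Lemma 1, it also decides their p-uniform equivalence if they have no hard rules.

## 6 Conclusion and Future Work

In this paper, we have studied when two function-free LP<sup>MLN</sup> programs agree on all databases. For arbitrary programs with the same stable models, the comparison of weights reduces to windows of bounded size. For negation-guarded programs, all three equivalences are decidable, and without disjunction they are 2EXPTIME-complete.

As for related work, our notions extend the ordinary equivalences of [14] to programs with variables. Our starting point is the observation, made there, that every total SE-interpretation is an SE-model. Heymans, Van Nieuwenborgh and Vermeir [8] used guarded fixpoint logic to reason about answer sets, for rules in which one atom guards all variables. Bárány, ten Cate and Otto [1] decided containment for stratified Datalog in which the body guards the head and the negated atoms. Neither condition admits the transitivity rule of the introduction, while Definition 2 admits every Datalog rule. Cloning elements and comparing polynomials, as in Lemma 2, is a classical technique for subgraph counts [7].

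Two questions remain for future work. The first is the exact complexity with guarded disjunction, for which we have proved only decidability and 2EXPTIME-hardness. The second is which restrictions on hard rules make p-database equivalence decidable when no evidence is allowed.
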